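# Sharp lower bounds for randomized Krasnosel'skii–Mann iterations in minibatch optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic minibatch primal-dual algorithms can be built by updating random blocks of a sequence of averaged operators. We determine how fast this construction can minimize a sum of $N$ smooth strongly convex functions of condition number $\kappa$, in the worst case over all dimensions. The operators may be nonlinear and may change with the iteration. We assume that a block makes at most one gradient or proximal call, always to the same summand, that the output is Lipschitz in the states, and that the residual at the starting point is bounded independently of the dimension.

With equal smoothness constants and one uniformly drawn summand per step, the best iteration count is $(\frac12+O(\kappa^{-1/4}))N\sqrt\kappa\,\ln(1/\varepsilon)$ as $\varepsilon\to0$. For $\kappa\ge N$, the best randomized methods are faster by a factor of order $\sqrt N$. We also find the sharp constant for unequal smoothness and any i.i.d. sampling. Unless one summand dominates, it is optimized by sampling in proportion to the cube roots of the smoothness constants. Finally, in the uniform case with $\kappa\ge\max\{64,N^2\}$, allowing $\Lambda$-Lipschitz operators gains a factor of order exactly $\Lambda^2$ for $1\le\Lambda^2\le\sqrt{N/\ln N}$.

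**MR Subject Classification** 47H09, 90C25, 90C60

## 1 Introduction

We study the limits of stochastic coordinate methods for the problem
$$\min_{x\in\mathcal X}F(x)=\sum_{n=1}^Nf_n(x),\tag{1.1}$$
where $\mathcal X$ is a Euclidean space and $N\ge2$. Each convex function $f_n$ represents one chunk of data and is accessed through its gradient or its proximity operator.

A Krasnosel'skii–Mann iteration still converges when only random blocks of its variable are updated [2–4]. Wen, Yue, Tang and Peng [1, Theorem 4.1] extend this principle to iteration-dependent averaged operators and propose it as a source of large-scale algorithms. They derive from it a minibatch primal-dual algorithm with dynamic stepsize, SMPDSDS. They give no rates.

For smooth strongly convex sums, deterministic methods need $\Omega(N\sqrt\kappa\ln(1/\varepsilon))$ oracle calls [5]. Randomized methods such as those of [6–8] need only $O((N+\sqrt{N\kappa})\ln(1/\varepsilon))$, which is essentially optimal [5, 6, 9]. To our knowledge, the best lower bound available for the construction in [1–4] is this general one, of order $\sqrt{N\kappa}$. It leaves open whether better operators or better stepsizes can gain anything from randomization.

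Our contributions are as follows. They hold in the model of Section 2, which makes no linearity or linear-span assumption.

(I) We show that a randomized nonexpansive iteration is hardly sequential. If each block is drawn with probability $1/N$, a long run of $K$ steps is reproduced, up to an exponentially small error, by slightly more than $K/N$ rounds of parallel oracle calls. Lower bounds on the number of rounds therefore apply to it (Theorems 3.1 and 3.2).

(II) We determine the best linear rate of the whole construction, with its leading constant as $\kappa\to\infty$, for every sampling (Theorem 4.1). Constant stepsizes attain it. Dynamic stepsizes, additional variables and other averaged operators cannot improve the leading term. When no chunk dominates, the best sampling follows a cube-root rule (Corollary 4.2).

(III) We quantify how much nonexpansiveness must be given up. In the range stated in the abstract, Lipschitz constant $\Lambda$ permits a speedup of order $\Lambda^2$ and no more (Theorem 5.1). We also show that the loss of $\sqrt N$ persists without strong convexity and without smoothness (Theorem 6.1).

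Section 2 fixes the model. Section 3 proves the reduction to parallel rounds and relates the model to existing algorithms. Sections 4, 5 and 6 treat the sharp rate, expansive operators and general convex problems.

## 2 Preliminaries

**Definition 2.1.** The *oracle* of chunk $n$ maps $(x,\tau)\in\mathcal X\times(0,\infty)$ to
$$\big(f_n(x),\ \nabla f_n(x),\ \operatorname{prox}_{\tau f_n}(x)\big).$$
For nonsmooth $f_n$, the symbol $\nabla f_n$ denotes a selection of subgradients that is part of the instance.

Let $\zeta^1,\zeta^2,\dots$ be i.i.d. subsets of a set of blocks $\{1,\dots,J\}$, with $\pi_j=\mathbb P(j\in\zeta^1)>0$. Each block is attached to one chunk or to none, and each chunk has at least one block. Let $p_n$ be the probability that $\zeta^1$ contains a block attached to chunk $n$. Put
$$\ell_n=1/p_n,\qquad \ell=\max_n\ell_n,\qquad \pi=\max_j\pi_j .$$

**Definition 2.2.** A *block scheme* provides, for each $\mathcal X$, a Euclidean space $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_J$ with $\|z\|^2=\sum_j\|z_j\|^2$, a point $z^0$, operators $U^k:\mathcal Z\to\mathcal Z$ and output maps $O^k$. It runs
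$$z_j^{k+1}=\begin{cases}U_j^kz^k,&j\in\zeta^{k+1},\\ z_j^k,&j\notin\zeta^{k+1},\end{cases}\qquad \hat x^k=O^k(z^0,\dots,z^k).\tag{2.1}$$
If block $j$ is attached to chunk $n$, then $U_j^kz$ is an arbitrary function of $z$ and of the answer of oracle $n$ to one query, itself an arbitrary function of $z$. The instance enters in no other way. All maps with index $k$ may depend on $\zeta^1,\dots,\zeta^k$.

**Assumption 2.1.** There are constants $M$ and $\Lambda_k\ge1$ such that, for every $\mathcal X$, every instance in the class considered and every activation history:

1. $U^k$ is $\Lambda_k$-Lipschitz;
2. $\|U^kz^0-z^0\|\le M$;
3. $O^k$ is $1$-Lipschitz for the norm $\max_{i\le k}\|z^i\|$.

Any other fixed Lipschitz constant in item 3 can be absorbed into $M$ by rescaling the norm of $\mathcal Z$. Both last iterates and ergodic averages are allowed.

**Lemma 2.1** ([10, Theorems 2.1.5 and 2.1.12]). *Let $f$ be $\alpha$-strongly convex, $\alpha\ge 0$, with $L$-Lipschitz gradient, and let $G=\nabla f(x)-\nabla f(y)$. Then*
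$$\|G\|^2\le2L\big(f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big),\qquad \langle G,x-y\rangle\ge\frac{\alpha L\|x-y\|^2+\|G\|^2}{\alpha+L}.$$

**Lemma 2.2** (Richter–Tchakaloff, see [11]). *Let $\nu$ be a probability measure on $\mathbb R$, and take a finite-dimensional space of bounded continuous real functions. Some finitely supported probability measure gives each of these functions the same integral as $\nu$.*

The rate will be expressed through the following quantity. Given $c_n>0$ with $\sum c_n=1$, set
$$\Delta=\max\Big\{0,\ 2\max_nc_n\ell_n-\sum_nc_n\ell_n\Big\},\qquad R=\Big(\sum_nc_n\ell_n^2-\Delta^2\Big)^{1/2}.\tag{2.2}$$
If $c_n=p_n=1/N$, then $R=N$. Write $\bar a=\sum c_na_n$ and $\operatorname{Var}(a)=\sum c_n\|a_n-\bar a\|^2$.

**Lemma 2.3.**

(i) *$R^2$ is the maximum of $\operatorname{Var}((\xi_n\ell_n)_n)$ over complex numbers $\xi_n$ of modulus one.*

(ii) *There are $\omega_n>0$ with $\sum\omega_n\ell_n^2=R^2$ such that $\sum\|y_n\|^2/\omega_n\le\sum\|y_n\|^2/c_n$ whenever $\sum y_n=0$. If $\Delta=0$, one can take $\omega=c$.*

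*Proof.* (i) The variance equals $\sum c_n\ell_n^2-|\sum c_n\ell_n\xi_n|^2$. The last modulus is at least $\Delta$ by the triangle inequality. If $\Delta=0$, the lengths $c_n\ell_n$ form a closed, possibly degenerate, planar polygon. If $\Delta>0$, equality holds when the longest side points against all the others.

(ii) Only $\Delta>0$ needs proof. Say $c_1\ell_1=\Delta+\sum_{n>1}c_n\ell_n$. Put $\omega_1=c_1(1-\Delta/\ell_1)$ and $\omega_n=c_n(1+\Delta/\ell_n)$ for $n>1$. These numbers are positive and satisfy $\sum\omega_n\ell_n^2=R^2$. By Cauchy–Schwarz,
$$\|c_1a_1\|^2=\Big\|\bar a-\sum_{n>1}c_na_n\Big\|^2\le c_1\ell_1\Big(\frac{\|\bar a\|^2}\Delta+\sum_{n>1}\frac{c_n\|a_n\|^2}{\ell_n}\Big).$$
This rearranges to $\operatorname{Var}(a)\le\sum\omega_n\|a_n\|^2$. For $a_n=y_n/\omega_n$ we obtain
$$\sum\frac{\|y_n\|^2}{\omega_n}=\sum\langle y_n,a_n-\bar a\rangle\le\Big(\sum\frac{\|y_n\|^2}{c_n}\Big)^{1/2}\Big(\sum\frac{\|y_n\|^2}{\omega_n}\Big)^{1/2}.\qquad\square$$

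## 3 A delayed copy of the randomized iteration

### 3.1 Derivation of the delayed iteration

Consider a machine that knows the activation sequence and has unlimited parallelism, but waits a time $\ell_n$ for each answer of oracle $n$. It keeps an estimate of the entire trajectory and revises it as answers arrive.

Put $d_j=\ell_n$ if block $j$ is attached to chunk $n$, and $d_j=0$ if it is unattached. For $s\in\mathbb R$, define $z^0(s)=z^0$ and
$$Y^k(s)=\begin{cases}U^kz^k(s),&s\ge0,\\ z^0,&s<0,\end{cases}\qquad z_j^{k+1}(s)=\begin{cases}Y_j^k(s-d_j),&j\in\zeta^{k+1},\\ z_j^k(s),&j\notin\zeta^{k+1}.\end{cases}\tag{3.1}$$
Thus $z^k(s)$ is the estimate of $z^k$ at time $s$, and $z^k(s)=z^0$ for $s<0$. This is a Picard iteration on trajectories, as in waveform relaxation [12].

Let $\Sigma$ be the set of finite sums of the numbers $\ell_n$, with repetitions allowed and $0$ included. If $(s,s']$ misses $\Sigma$, so does $(s-d_j,s'-d_j]$. Induction on $k$ then gives $z^k(s)=z^k(s')$, so the estimates change only at times in $\Sigma$.

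For $\eta>0$, $\sigma\ge0$ and $K\ge1$, define
$$\gamma_k=\pi(\Lambda_k^2-1)+\Lambda_k^2\frac{e^\eta-1}\ell,\qquad \mathcal E(K,\sigma,\eta)=M^2K^3\exp\Big(\sum_{k<K}\gamma_k-\eta\frac\sigma\ell+\eta\Big).\tag{3.2}$$

**Theorem 3.1.** *Under Assumption 2.1, for each instance there is a deterministic $s\le\sigma$ such that*
$$\sum_{k\le K}\mathbb E\|z^k(s)-z^k\|^2\le\mathcal E(K,\sigma,\eta).$$

Take $\Lambda_k=1$, $p_n=1/N$, $\sigma=(1+\delta)K$ and $e^\eta=1+\delta$, where $\delta>0$. Apart from its prefactor, the bound is exponentially small in $K/N$, while time $\sigma$ allows only $(1+\delta)K/N$ rounds of calls. This is a finite propagation speed estimate in the spirit of Lieb and Robinson [13].

We next describe instances on which the machine makes slow progress.

**Definition 3.1.** A *chain* consists of a Euclidean space $\mathcal H$, convex functions $\phi_n:\mathcal H\to\mathbb R$, numbers $\alpha_n\ge0$ and nondecreasing subspaces $E(s)\subset\mathcal H$, $s\ge0$, such that
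$$a\in E(s)\ \Longrightarrow\ \nabla\phi_n(a),\ \operatorname{prox}_{\tau\phi_n}(a)\in E(s+\ell_n)\quad\text{for all }n\text{ and }\tau>0.$$
Its *copy* under a linear isometry $V:\mathcal H\to\mathcal X$ is the instance $f_n(x)=\frac{\alpha_n}2\|x\|^2+\phi_n(V^*x)$.

**Theorem 3.2.** *Let Assumption 2.1 hold on a class containing all copies of a chain. For every $K\ge1$ and $\sigma\ge0$ there is a copy on which, for all $\varepsilon,\eta>0$,*
$$\mathbb P\big(\operatorname{dist}(V^*\hat x^K,E(\sigma))\ge\varepsilon\big)\le\varepsilon^{-2}\mathcal E(K,\sigma,\eta).$$

### 3.2 Proofs

*Proof of Theorem 3.1.* Put $\lambda=\eta/\ell$ and $b_j=e^{-\lambda d_j}/\pi_j$. The factor $1/\pi_j$ is the one used in the convergence proofs of [1–4]. Define
$$I_j^k=\int_{\mathbb R}e^{\lambda s}\,\mathbb E\|z_j^k(s)-z_j^k\|^2\,ds,\qquad \Phi_k=\sum_jb_jI_j^k .$$
The set $\zeta^{k+1}$ is independent of the past. Shifting $s$ by $d_j$ in block $j$ and using $b_j\pi_je^{\lambda d_j}=1$, we get
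$$\Phi_{k+1}=\sum_jb_j(1-\pi_j)I_j^k+\int_{\mathbb R}e^{\lambda s}\,\mathbb E\|Y^k(s)-U^kz^k\|^2\,ds.\tag{3.3}$$
By Assumption 2.1,
$$\|Y^k(s)-U^kz^k\|\le\Lambda_k\|z^k(s)-z^k\|+M\mathbf 1_{s<0}.$$
Minkowski's inequality in (3.3) therefore yields
$$\sqrt{\Phi_{k+1}}\le\Big(\sum_j\big[b_j(1-\pi_j)+\Lambda_k^2\big]I_j^k\Big)^{1/2}+\frac M{\sqrt\lambda}.$$

The bracket equals $b_j[1+\pi_j(\Lambda_k^2e^{\lambda d_j}-1)]$. Since $\pi_jd_j\le1$ and $(e^{\lambda x}-1)/x$ increases with $x$, we have $\pi_j(e^{\lambda d_j}-1)\le(e^\eta-1)/\ell$. So the bracket is at most $b_je^{\gamma_k}$. Starting from $\Phi_0=0$, we obtain
$$\Phi_k\le\frac{K^2M^2}\lambda\exp\Big(\sum_{i<K}\gamma_i\Big)\qquad(k\le K).$$
As $b_j\ge e^{-\eta}$, it follows that
$$\int_{-\infty}^\sigma\lambda e^{\lambda(s-\sigma)}\sum_{k\le K}\mathbb E\|z^k(s)-z^k\|^2\,ds\le\mathcal E(K,\sigma,\eta).$$
The weight is a probability density on $(-\infty,\sigma]$, so some $s\le\sigma$ satisfies the claim. $\square$

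*Proof of Theorem 3.2.* We apply a resisting oracle, as in the deterministic bounds of [5], to the delayed iteration. It treats all activation histories at once.

Put $a=V^*x$ and $r=1/(1+\tau\alpha_n)$. On a copy, oracle $n$ answers $(x,\tau)$ with
$$\Big(\tfrac{\alpha_n}2\|x\|^2+\phi_n(a),\ \ \alpha_nx+V\nabla\phi_n(a),\ \ rx+V\big(\operatorname{prox}_{r\tau\phi_n}(ra)-ra\big)\Big).\tag{3.4}$$
If $a\in E(s)$, this expression applies $V$ only to vectors in $E(s+\ell_n)$.

Let $0=s_0<\dots<s_m$ be the points of $\Sigma\cap[0,\sigma]$. Write $E_i=E(s_i)$, $E_{m+1}=\mathcal H$ and $\hat x(s)=O^K(z^0(s),\dots,z^K(s))$. Choose any isometry $V_0:E_0\to\mathcal X$. Let $\mathcal Q_{-1}$ be the set of outputs $\hat x(s)$ with $s<0$, over all histories of length $K$. For $i=0,\dots,m$, do the following.

1. For every history, compute $z^k(s_i)$, $k\le K$, from (3.1). Each call to chunk $n$ that is needed comes from a state $z^k(s_h)$ with $s_h+\ell_n\le s_i$. Answer it by (3.4), with $a=V_h^*x\in E_h$ and with $V_i$ in place of $V$.
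2. Form $\mathcal Q_i$ by adding to $\mathcal Q_{i-1}$ all outputs $\hat x(s_i)$ and all points queried by the maps $U_j^k$ at the states $z^k(s_i)$, over all $j$, all $k<K$ and all histories.
3. Extend $V_i$ to an isometry $V_{i+1}$ on $E_{i+1}$ that maps $E_{i+1}\ominus E_i$ into the orthogonal complement of $V_iE_i+\operatorname{span}\mathcal Q_i$.

We have $|\mathcal Q_m|\le(m+2)(JK+1)2^{JK}$. Step 3 is therefore possible once $\dim\mathcal X$ is at least this number plus $\dim\mathcal H$.

Let $V=V_{m+1}$. By construction $V(\mathcal H\ominus E_h)\perp\mathcal Q_h$, so $V^*x=V_h^*x\in E_h$ for $x\in\mathcal Q_h$. Hence all answers in step 1 are the true answers for this copy, and the computed states are its delayed states. It also follows that $V^*\hat x(s)\in E(\sigma)$ for every $s\le\sigma$ and every history. Thus
$$\operatorname{dist}(V^*\hat x^K,E(\sigma))\le\|\hat x^K-\hat x(s)\|\le\max_{k\le K}\|z^k-z^k(s)\|.$$
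Choose $s$ by Theorem 3.1 and apply Markov's inequality. $\square$

### 3.3 Connections to other algorithms

The randomized modified Krasnosel'skii–Mann iteration of [1, Theorem 4.1] is (2.1) with $U^k=(1-\beta_k)I+\beta_kT^k$. Its hypotheses make $U^k$ nonexpansive, so $\Lambda_k=1$. Item 2 of Assumption 2.1 holds whenever the operators have a common fixed point within distance $M/2$ of $z^0$. We do not need the operators to converge.

In SMPDSDS, block $n$ is a primal-dual pair $(x_n,y_n)$. It makes one oracle call whether our $f_n$ is treated as the smooth term or as the proximable term of the chunk. Let $L$ be the Lipschitz constant of the gradient of the smooth term. For $\tau_k^{-1}-\mu_k^{-1}>L/2$, the operator is averaged [2, 14] for the squared norm
$$\sum_n\big(\tau_k^{-1}\|x_n\|^2+2\langle x_n,y_n\rangle+\mu_k\|y_n\|^2\big).$$
Suppose the positive pairs $(\tau_k,\mu_k)$ stay in a compact subset of this region. These norms are then uniformly equivalent. Started at zero, the algorithm satisfies Assumption 2.1 on the classes below, with $\sup_k\Lambda_k$ bounded in terms of that compact set. If the stepsizes converge, the limiting norm gives $\Lambda_k\to1$. Rules that choose stepsizes from the iterates are covered only if the resulting map of the state satisfies item 1.

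Point-SAGA [7] is also a block scheme: write its iterate as a sum of $N$ stored vectors and let the active block absorb the increment. So Definition 2.2 by itself does not prevent optimal randomized rates. The obstruction is the bound on the Lipschitz constant.

## 4 Application to strongly convex minibatch problems

### 4.1 Problem setting

Let $\kappa>1$ and $c_n>0$ with $\sum c_n=1$. The class $\mathcal F(c,\kappa)$ consists of the instances, in all dimensions, in which $f_n$ is $c_n$-strongly convex, $\nabla f_n$ is $\kappa c_n$-Lipschitz, and $\|\nabla f_n(0)\|\le c_n$. The last condition is a normalization and gives $\|x^*\|\le1$ for the minimizer.

General curvature bounds $0<\alpha_n<L_n$ reduce to this case by rescaling and moving multiples of $\|x\|^2$ between chunks. Then $\kappa=\sum L_n/\sum\alpha_n$ and $c_n\propto L_n-\alpha_n$.

For a scheme, let $K(\varepsilon)$ be the least $K\ge1$ such that $\mathbb P(\|\hat x^K-x^*\|\le\varepsilon)\ge\frac12$ on every instance. Put
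$$\mathcal C=\liminf_{\varepsilon\to0}\frac{K(\varepsilon)}{\ln(1/\varepsilon)},\qquad S=\frac{(\kappa-1)R}{2\sqrt\kappa},$$
with $R$ as in (2.2). Our upper bounds hold for the upper limit as well.

**Theorem 4.1.** *Every block scheme that satisfies Assumption 2.1 on $\mathcal F(c,\kappa)$ with $\Lambda_k\to1$ has*
$$\mathcal C\ge S-2\sqrt{\ell S}.$$
*The infimum of $\mathcal C$ over these schemes, for given chunk probabilities $p_n$, is*
$$\tfrac12R\sqrt\kappa\,\big(1+O(\kappa^{-1/4})\big)\qquad(\kappa\to\infty).$$
*A scheme with one fixed nonexpansive operator attains this estimate. The implied constant depends only on $c$ and $p$, and it is absolute when $c_n=p_n=1/N$.*

### 4.2 The hard instance

For equal delays one can use the even–odd splitting of Nesterov's quadratic [5, 15, 16]. To get the sharp constant for unequal delays, we use projections that rotate at speeds proportional to the $\ell_n$. The bound then becomes an approximation problem, a viewpoint used for finite sums in [9].

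**Lemma 4.1.** *For each $\sigma\ge0$ there is a chain whose copies lie in $\mathcal F(c,\kappa)$ and have minimizer $Va^*$, where*
$$\operatorname{dist}(a^*,E(\sigma))\ge\frac{e^{-(\sigma+\ell)/S}}{\sqrt2\,\kappa}.$$

*Proof.* Take maximizing $\xi_n$ in Lemma 2.3(i), and define
$$A_n(\theta)=\frac12\begin{pmatrix}1-\cos\ell_n\theta&\overline{\xi_n}\sin\ell_n\theta\\ \xi_n\sin\ell_n\theta&1+\cos\ell_n\theta\end{pmatrix},\qquad H(\theta)=I+(\kappa-1)\sum_nc_nA_n(\theta).$$
For real $\theta$, the matrix $A_n(\theta)$ is an orthogonal projection of $\mathbb C^2$, and $I\preceq H(\theta)\preceq\kappa I$. Let $b=(1,0)^{T}$. Let $E(s)$ be the real span of the functions
$$\theta\mapsto A_{n_1}(\theta)\cdots A_{n_i}(\theta)\,b,\qquad i\ge0,\quad\ell_{n_1}+\dots+\ell_{n_i}\le s .$$
This space is finite-dimensional, and its elements are trigonometric sums with frequencies in $[-s,s]$.

*A singular point of $H$.* For $t\ge0$, put $P=\sum c_n\cosh t\ell_n$ and $Q=\sum c_n\xi_n\sinh t\ell_n$. For real $x,y$ and $|r|\le1$,
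$$\cosh x\cosh y-r\sinh x\sinh y\ge1+\tfrac12(x^2+y^2-2rxy).$$
Indeed, both sides are affine in $r$, and at $r=\pm1$ this is $\cosh u\ge1+u^2/2$. Taking $r=\operatorname{Re}(\xi_n\overline{\xi_m})$ and summing gives
$$P^2-|Q|^2\ge1+\frac{t^2}2\sum_{n,m}c_nc_m|\xi_n\ell_n-\xi_m\ell_m|^2=1+t^2R^2.$$
Let $\rho=(\kappa+1)/(\kappa-1)$, so that $\rho^2=1+R^2/S^2$. Since $P^2-|Q|^2=1$ at $t=0$, some $t\in(0,1/S]$ satisfies $P^2-|Q|^2=\rho^2$. Fix this $t$. Then
$$H(\mathrm it)=\frac{\kappa-1}2\begin{pmatrix}\rho-P&\mathrm i\overline Q\\ \mathrm iQ&\rho+P\end{pmatrix}.$$
The row vector $h=(1,-\mathrm i\overline Q/(\rho+P))$ satisfies $hH(\mathrm it)=0$, $hb=1$ and $|h|\le\sqrt2$.

*The residual on the real line.* For $a\in E(\sigma)$, let $\psi_a(\theta)=h(b-H(\theta)a(\theta))$. This trigonometric sum has frequencies in $[-\sigma-\ell,\sigma+\ell]$, and $\psi_a(\mathrm it)=1$.

Let $\nu$ be the Cauchy distribution of scale $t$. For $u\ge0$ we have $\int e^{\mathrm iu\theta}d\nu=e^{-ut}$, which is the value of $e^{\mathrm iu\theta}$ at $\theta=\mathrm it$. Therefore
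$$\int\psi_a(\theta)e^{\mathrm i(\sigma+\ell)\theta}\,d\nu=e^{-(\sigma+\ell)t},\qquad\text{so}\qquad\int|\psi_a|^2d\nu\ge e^{-2(\sigma+\ell)/S}.\tag{4.1}$$
The functions $|\psi_a|^2$, $a\in E(\sigma)$, span a finite-dimensional space. By Lemma 2.2, the inequality in (4.1) holds for all these $a$ with one finitely supported probability measure $\nu'$ in place of $\nu$.

*The chain.* Regard $\mathcal H=L^2(\nu';\mathbb C^2)$ as a real Euclidean space, and restrict all the functions above to the support of $\nu'$. Set
$$\alpha_n=c_n,\qquad\phi_n(a)=\tfrac12c_n(\kappa-1)\|A_na\|^2-c_n\langle b,a\rangle .$$
Since $A_n$ is an orthogonal projection, the gradient and the proximal points of $\phi_n$ at $a$ are real combinations of $a$, $b$, $A_na$ and $A_nb$. So we have a chain. Its copies belong to $\mathcal F(c,\kappa)$, and $a^*=H^{-1}b$. Finally, $|\psi_a|\le\sqrt2\,\kappa\,|a^*-a|$ pointwise, and the claim follows from (4.1) for $\nu'$. $\square$

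*Proof of the lower bound in Theorem 4.1.* For small $\varepsilon$, put $\sigma=S\ln\frac1{3\kappa\varepsilon}-\ell\ge0$. Lemma 4.1 gives $\operatorname{dist}(a^*,E(\sigma))\ge2\varepsilon$. Thus $\|\hat x^K-x^*\|\le\varepsilon$ forces $\operatorname{dist}(V^*\hat x^K,E(\sigma))\ge\varepsilon$. By Theorem 3.2, for each $K$ there is an instance with
$$\mathbb P(\|\hat x^K-x^*\|\le\varepsilon)\le\frac{M^2K^3}{\varepsilon^2}\exp\Big(\sum_{k<K}\gamma_k+2\eta-\frac{\eta S}\ell\ln\frac1{3\kappa\varepsilon}\Big).\tag{4.2}$$
We may assume that $\mathcal C$ is finite. Set $K=K(\varepsilon)$, take logarithms, divide by $\ln(1/\varepsilon)$ and let $\varepsilon\to0$ along a sequence realizing $\mathcal C$. For any bounded sequence $\Lambda_k$, this gives
$$\mathcal C\cdot\limsup_k\gamma_k\ge\frac{\eta S}\ell-2.\tag{4.3}$$
If $\Lambda_k\to1$, then $\gamma_k\to(e^\eta-1)/\ell$. Using $1-\eta/2\le\eta/(e^\eta-1)\le1$, we get
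$$\mathcal C\ge\frac{\eta S-2\ell}{e^\eta-1}\ge S-\frac{\eta S}2-\frac{2\ell}\eta .$$
Choose $\eta=2\sqrt{\ell/S}$. $\square$

### 4.3 A minibatch algorithm that attains the bound

Take $\omega_n$ from Lemma 2.3(ii), and put $q_n=\omega_n\ell_n/(c_nR)$ and $w_n=\sqrt\kappa\,c_nq_n$. We use one block per chunk.

> **Algorithm 1.** Fix $\beta\in(0,2)$ and start from $z^0=0\in\mathcal X^N$. At iteration $k$:
>
> - Output $u^k=\sum_nw_nz_n^k/\sum_nw_n$.
> - For $n\in\zeta^{k+1}$, set $x_n^k=\operatorname{prox}_{f_n/w_n}(2u^k-z_n^k)$ and $z_n^{k+1}=z_n^k+\beta(x_n^k-u^k)$.
> - Leave the other blocks unchanged.

This is the randomized Douglas–Rachford method [3, 4] with particular weights. For $w_n=1/\mu$ and $\beta=1$, it is the recursion satisfied by $x_n+\mu y_n$ in SMPDSDS, with no smooth term and at the boundary $\tau_k=\mu_k=\mu$. Tight deterministic rates for Douglas–Rachford splitting are given in [17]. The estimate below accounts for unequal activation probabilities.

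**Lemma 4.2.** *Algorithm 1 satisfies Assumption 2.1 on $\mathcal F(c,\kappa)$ with $\Lambda_k=1$. With $C_0=\big(2\sqrt\ell+\sqrt{R\max_n(q_n+1/q_n)}\,\big)^2$, it has*
$$\mathcal C\le\Theta:=\frac{R(\kappa+1)}{\beta\sqrt\kappa}+\frac{2C_0}{\beta(2-\beta)}.$$

*Proof.* The point $z_n^*=x^*-\nabla f_n(x^*)/w_n$ is fixed. Drop the index $k$, define $x_n$ for all $n$, and put
$$\tilde z_n=z_n-z_n^*,\qquad\tilde u=u-x^*,\qquad\tilde x_n=x_n-x^*,$$
$$\delta_n=\tilde x_n-\tilde u,\qquad y_n=w_n(\tilde z_n-\tilde u),\qquad G_n=\nabla f_n(x_n)-\nabla f_n(x^*).$$
Then $\sum y_n=0$, and the optimality condition of the proximal step gives $G_n=-y_n-w_n\delta_n$. Hence
$$\langle G_n,\tilde x_n\rangle=-\langle\tilde u,y_n\rangle-w_n\langle\tilde z_n,\delta_n\rangle-w_n\|\delta_n\|^2.\tag{4.4}$$
Let $\mathcal G=\sum\langle G_n,\tilde x_n\rangle\ge0$ and $D=\sum w_n\|\delta_n\|^2$. Summing (4.4), we obtain
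$$\sum_nw_n\big(\|\tilde z_n+\beta\delta_n\|^2-\|\tilde z_n\|^2\big)=-2\beta\mathcal G-\beta(2-\beta)D.\tag{4.5}$$

The same calculation applies to the difference of any two states. So the operator is nonexpansive for the squared norm $\sum w_n\|z_n\|^2/\sum w_n$. In this norm the output is $1$-Lipschitz. Also $\|\operatorname{prox}_{f_n/w_n}(0)\|\le1$, so we can take $M=2$.

Let $W=\sum\ell_nw_n\|\tilde z_n\|^2$. The conditional expectation of its increment is (4.5). To compare this increment with $W$, expand
$$W=R\sqrt\kappa\,\|\tilde u\|^2+\frac R{\sqrt\kappa}\sum\frac{\|y_n\|^2}{\omega_n}+2\sum\ell_n\langle\tilde u,y_n\rangle .$$
By (4.4) and monotonicity, $\langle\tilde u,y_n\rangle\le w_n\|\tilde z_n\|\|\delta_n\|$. Together with Lemma 2.3(ii), this gives
$$W\le R\sqrt\kappa\,X^2+2\sqrt{\ell WD},\qquad X^2=\sum_n\Big(c_n\|\tilde u\|^2+\frac{\|y_n\|^2}{\kappa c_n}\Big).$$
Thus $\sqrt W\le(R\sqrt\kappa)^{1/2}X+2\sqrt{\ell D}$.

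Since $(\tilde u,y_n)=(\tilde x_n,-G_n)-(\delta_n,w_n\delta_n)$, the triangle inequality and Lemma 2.1 yield
$$X\le\sqrt{(1+1/\kappa)\mathcal G}+\sqrt{\kappa^{-1/2}\max_n(q_n+1/q_n)\,D}.$$
Combining these bounds and applying Cauchy–Schwarz,
$$W\le\Big(\sqrt{R(\kappa+1)\kappa^{-1/2}\mathcal G}+\sqrt{C_0D}\Big)^2\le\frac\Theta2\big(2\beta\mathcal G+\beta(2-\beta)D\big).$$
Therefore $\mathbb EW_k\le e^{-2k/\Theta}W_0$. The value $W_0$ is bounded on the class, because $\|z_n^*\|\le1+(\kappa+1)c_n/w_n$. Moreover $\|u^k-x^*\|^2\le W_k/\sum w_n$. Markov's inequality gives $\mathcal C\le\Theta$. $\square$

Taking $\beta=2-\kappa^{-1/4}$ completes the proof of Theorem 4.1. In the uniform case, $R=\ell=N$, $q_n=1$ and $C_0=(2+\sqrt2)^2N$, so both relative errors are independent of $N$.

### 4.4 The best sampling

An iteration processes $\sum p_n$ chunks on average. By Theorem 4.1, the leading term of the total work is proportional to $R\sum p_n$.

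**Corollary 4.2.** *If $2\max_nc_n^{2/3}\le\sum_nc_n^{2/3}$, then*
$$R\sum_np_n\ge\Big(\sum_nc_n^{1/3}\Big)^{3/2},$$
*with equality exactly when $p_n\propto c_n^{1/3}$.*

*Proof.* Choose unit complex numbers with $\sum c_n^{2/3}\xi_n=0$. Put $v_n=\xi_n\ell_n$ and $v=\sum c_nv_n$. Two applications of Cauchy–Schwarz, with Lemma 2.3(i), give
$$\frac{(\sum c_n^{1/3})^2}{\sum p_n}\le\sum c_n^{2/3}\ell_n=\sum c_n^{2/3}\,\overline{\xi_n}\,(v_n-v)\le\Big(\sum c_n^{1/3}\Big)^{1/2}R .$$
Equality in the first step requires $p_n\propto c_n^{1/3}$. For this choice $\Delta=0$, and (2.2) gives equality throughout. $\square$

For comparison, unrestricted randomized methods achieve the smaller factor $\sum c_n^{1/2}$ in the term of order $\sqrt\kappa$ [18].

## 5 Expansive operators

In this section $c_n=1/N$, there is one block per chunk, and each iteration draws one block uniformly. Let $\mathcal C_\Lambda$ be the infimum of $\mathcal C$ over the schemes that satisfy Assumption 2.1 on $\mathcal F(c,\kappa)$ with $\Lambda_k\le\Lambda$.

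**Theorem 5.1.** *There is an absolute constant $C$ such that, for all $\Lambda\ge1$,*
$$\mathcal C_\Lambda\ge\frac{N\sqrt\kappa}{12\Lambda^2}\quad\text{if }\kappa\ge64,\qquad\quad\mathcal C_\Lambda\le C\Big(\frac N{\Lambda^2}+\sqrt{N\ln N}\Big)\sqrt\kappa\quad\text{if }\kappa\ge N^2.$$

The two bounds have the same order when $\Lambda^2\le\sqrt{N/\ln N}$. Reaching the optimal randomized order $\sqrt{N\kappa}$ requires $\Lambda=\Omega(N^{1/4})$. By Section 3.3, the lower bound also covers SMPDSDS with stepsizes that vary arbitrarily in a compact admissible set.

*Proof.* For the lower bound, take $\eta=1$ in (4.3). Here $\gamma_k\le e\Lambda^2/N$. Hence, for $\kappa\ge64$,
$$\mathcal C\ge\frac N{e\Lambda^2}\Big(\frac{\kappa-1}{2\sqrt\kappa}-2\Big)\ge\frac{N\sqrt\kappa}{12\Lambda^2}.$$

For the upper bound, we implement a minibatch form of loopless Katyusha [8, 19] as a block scheme. We include its known analysis for the parameters needed here.

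*The method.* Fix an integer $2\le B\le N/2$. Put $h_n=Nf_n$ and $\vartheta=(2\kappa)^{-1/2}\le1/B$. Start from $y=v=w=0$. In each round, take a uniformly random set $\mathcal B$ of $B$ chunks and compute
$$\begin{aligned}x&=\vartheta v+\tfrac1Bw+(1-\vartheta-\tfrac1B)y,& G&=\nabla F(w)+\tfrac1B\sum_{n\in\mathcal B}\big(\nabla h_n(x)-\nabla h_n(w)\big),\\ v^+&=\frac{v+\vartheta x-\vartheta G}{1+\vartheta},& y^+&=x+\vartheta(v^+-v).\end{aligned}\tag{5.1}$$
Set $w^+=y$ with probability $1/B$, and $w^+=w$ otherwise.

Normalize $F(x^*)=0$. Smoothness, Young's inequality and $\kappa\vartheta^2=\frac12$ give
$$F(y^+)\le F(x)+\vartheta\langle G,v^+-v\rangle+\tfrac12\|v^+-v\|^2+\tfrac1{2\kappa}\|G-\nabla F(x)\|^2 .$$
By Lemma 2.1, the last term has expectation at most $\frac1B(F(w)-F(x)-\langle\nabla F(x),w-x\rangle)$. The point $v^+$ minimizes the $(1+\vartheta)$-strongly convex function
$$v'\mapsto\vartheta\langle G,v'-v\rangle+\tfrac\vartheta2\|v'-x\|^2+\tfrac12\|v'-v\|^2 .$$
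Compare its value at $v^+$ with its value at $x^*$, and take expectations. Using $\vartheta(x-v)+\frac1B(x-w)=(1-\vartheta-\frac1B)(y-x)$ and the strong convexity of $F$, we find
$$\mathbb E\Big[F(y^+)+\tfrac{1+\vartheta}2\|v^+-x^*\|^2\Big]\le(1-\vartheta-\tfrac1B)F(y)+\tfrac1BF(w)+\tfrac12\|v-x^*\|^2 .$$
Put $a=1+B\vartheta/2\le3/2$ and $\Psi=F(y)+aF(w)+\frac{1+\vartheta}2\|v-x^*\|^2$. Then
$$\mathbb E\Psi^+\le(1-\tfrac\vartheta2)F(y)+(a-\tfrac\vartheta2)F(w)+\tfrac12\|v-x^*\|^2\le(1-\tfrac\vartheta3)\Psi .$$
Initially $\Psi\le3\kappa$. After $r$ rounds, therefore,
$$\mathbb E\|y-x^*\|^2\le6\kappa e^{-\vartheta r/3}.\tag{5.2}$$

*The block scheme.* Block $n$ holds a table entry $t_n\in\mathcal X$ and two registers in $\mathcal X^4$, all initially zero. The registers are used in alternate rounds. The current triple $g=(y,\vartheta v,w)$ is read from the average of the registers written by the preceding batch. Before the first round, any $B$ blocks serve as that batch. There are two kinds of phases.

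- A *refresh* lasts until every chunk has been drawn. A drawn block stores $t_n=\nabla h_n(w)/\kappa$. The scheme begins with a refresh.
- A *round* lasts until $B$ distinct chunks have been drawn, and these form $\mathcal B$. A drawn block evaluates (5.1) with $G$ replaced by $\nabla h_n(x)-\kappa t_n+\kappa\bar t$, where $\bar t=\frac1N\sum t_n$. It writes $(y^+,\vartheta v^+,y,w)$ into the register that is not being read.

The update is affine in $G$, so averaging over $\mathcal B$ reproduces (5.1). With probability $1/B$, the first chunk drawn is the smallest index in $\mathcal B$. In that case $w^+$ is read from the third slot and a refresh follows. Otherwise $w^+$ is read from the fourth slot. All these decisions depend only on the activation history, and each block update makes one oracle call.

*The Lipschitz constant.* The map $\nabla h_n/\kappa$ is $1$-Lipschitz, and $\vartheta^2G=G/(2\kappa)$. Hence $U_n^kz$ is a Lipschitz function of $(z_n,g,\bar t)$ with an absolute constant. For two states $z,z'$,
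$$\|g-g'\|^2\le\|z-z'\|^2/B,\qquad\|\bar t-\bar t'\|^2\le\|z-z'\|^2/N.$$
Summing over $n$ gives
$$\|U^kz-U^kz'\|^2\le C_1\frac NB\|z-z'\|^2$$
with $C_1$ absolute. Also $\|U^k0\|=O(\sqrt N)$ on the class.

*The cost.* A round and its possible refresh take at most $b=2B+N(1+\ln N)/B$ iterations on average. At iteration $K$, output the vector $y$ produced by round $\lfloor K/(8b)\rfloor$ if that round has ended, and output $0$ otherwise. This output is $1$-Lipschitz in the trajectory. For large $K$, the round has ended with probability at least $3/4$. By (5.2) and Markov's inequality, $\mathcal C\le48b/\vartheta$.

Choose $B=\lceil\max\{C_1N/\Lambda^2,\sqrt{N\ln N}\}\rceil$. Then $B\ge2$ and $b\le5B$, which proves the upper bound if $B\le N/2$. If $B>N/2$, Algorithm 1 already gives $\mathcal C=O(N\sqrt\kappa)=O(B\sqrt\kappa)$. $\square$

## 6 Problems without strong convexity

Consider two classes of convex instances in which $F$ has a minimizer of norm at most $1$. In the *Lipschitz class*, each $f_n$ is $\frac1N$-Lipschitz. In the *smooth class*, each $\nabla f_n$ is $\frac1N$-Lipschitz and $\|\nabla f_n(0)\|\le\frac1N$.

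**Theorem 6.1.** *Let $p_n=1/N$, and let Assumption 2.1 hold with $\Lambda_k=1$ on one of these classes. For integers $m\ge2$ and $1\le K\le Nm/2$, there is an instance on which, with probability at least $1-11M^2N^3m^4e^{-m/8}$,*
$$F(\hat x^K)-\min F\ge\begin{cases}1/(9m)&\text{in the Lipschitz class},\\ 1/(48m^2)&\text{in the smooth class}.\end{cases}$$

Thus small accuracy $\varepsilon$ requires $\Omega(N/\varepsilon)$ and $\Omega(N/\sqrt\varepsilon)$ iterations, respectively. Up to logarithms, unrestricted randomized methods need only $O(N+\sqrt N/\varepsilon)$ and $O(N+\sqrt{N/\varepsilon})$ calls [5].

*Proof.* We use an even–odd splitting as in [5, 15]. Let $\mathcal H=\mathbb R^m$ and $\alpha_n=0$, and fix the constant $a_0=m^{-1/2}$. For $j=0,1$, put
$$r_j(a)=\Big(\sum_{1\le i\le m,\ i\equiv j\ (\mathrm{mod}\ 2)}(a_i-a_{i-1})^2\Big)^{1/2}.$$
For $n\equiv j\pmod2$, take $\phi_n=r_j/(\sqrt2N)$ in the Lipschitz class and $\phi_n=r_j^2/(4N)$ in the smooth class. Select the subgradient $0$ where $r_j=0$. All these functions vanish at the unit vector $(a_0,\dots,a_0)$, and the copies lie in the required class.

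Let $E(s)$ be spanned by the first $\min\{m,1+\lfloor s/N\rfloor\}$ coordinate vectors. Each $r_j$ couples disjoint pairs of adjacent coordinates. If $a$ is supported on the first $i\ge1$ coordinates, the selected subgradient is supported on the first $i+1$. So is the proximal point, because zeroing a pair or an unpaired coordinate lying beyond $i$ increases neither term of the proximal objective. We therefore have a chain.

Apply Theorem 3.2 with $\sigma=(m-2)N$, $\eta=1$ and $\varepsilon=a_0/2$. The vector $a=V^*\hat x^K$ satisfies $|a_m|<a_0/2$, except with probability at most
$$4mM^2K^3e^{(e-1)K/N-m+3}\le11M^2N^3m^4e^{-m/8}.$$
When $|a_m|<a_0/2$, Cauchy–Schwarz gives $r_0^2+r_1^2\ge(a_0-a_m)^2/m\ge1/(4m^2)$. Each parity contains at least $N/3$ chunks. Hence $F(\hat x^K)\ge(r_0+r_1)/(3\sqrt2)\ge1/(9m)$ in the Lipschitz class, and $F(\hat x^K)\ge(r_0^2+r_1^2)/12\ge1/(48m^2)$ in the smooth class. Since $\min F=0$, the proof is complete. $\square$

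## References

[1] M. Wen, S. Yue, Y. Tang, J. Peng, A stochastic coordinate descent primal-dual algorithm with dynamic stepsize for large-scale composite optimization, arXiv preprint, April 2016.

[2] P. Bianchi, W. Hachem, F. Iutzeler, A coordinate descent primal-dual algorithm and application to distributed asynchronous optimization, IEEE Trans. Automat. Control 61 (2016). See also arXiv:1407.0898v1.

[3] P. L. Combettes, J.-C. Pesquet, Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, SIAM J. Optim. 25 (2015).

[4] F. Iutzeler, P. Bianchi, P. Ciblat, W. Hachem, Asynchronous distributed optimization using a randomized alternating direction method of multipliers, IEEE CDC 2013, arXiv:1303.2837.

[5] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, NIPS 2016, arXiv:1605.08003.

[6] G. Lan, Y. Zhou, An optimal randomized incremental gradient method, Math. Program. 171 (2018), arXiv:1507.02000.

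[7] A. Defazio, A simple practical accelerated method for finite sums, NIPS 2016.

[8] Z. Allen-Zhu, Katyusha: the first direct acceleration of stochastic gradient methods, J. Mach. Learn. Res. 18 (2018).

[9] Y. Arjevani, O. Shamir, Dimension-free iteration complexity of finite sum optimization problems, NIPS 2016, arXiv:1606.09333.

[10] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[11] C. Bayer, J. Teichmann, The proof of Tchakaloff's theorem, Proc. Amer. Math. Soc. 134 (2006).

[12] E. Lelarasmee, A. E. Ruehli, A. L. Sangiovanni-Vincentelli, The waveform relaxation method for time-domain analysis of large scale integrated circuits, IEEE Trans. Computer-Aided Design 1 (1982).

[13] E. H. Lieb, D. W. Robinson, The finite group velocity of quantum spin systems, Comm. Math. Phys. 28 (1972).

[14] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, J. Optim. Theory Appl. 158 (2013).

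[15] Y. Arjevani, O. Shamir, Communication complexity of distributed convex learning and optimization, NIPS 2015.

[16] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, Optimal algorithms for smooth and strongly convex distributed optimization in networks, ICML 2017, arXiv:1702.08704.

[17] P. Giselsson, S. Boyd, Linear convergence and metric selection for Douglas–Rachford splitting and ADMM, IEEE Trans. Automat. Control 62 (2017).

[18] Y. Jin, A. Sidford, K. Tian, Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods, COLT 2022.

[19] D. Kovalev, S. Horváth, P. Richtárik, Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop, ALT 2020.
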